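# Efficient Adaptive Data Analysis through Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the analyst knows the population, then answering $q$ adaptive statistical queries about $d$-bit records takes $\Omega(\sqrt{\min(d,q)})$ records, regardless of computing power. If the analyst and the curator only share a prior, the published attack on all efficient curators uses cryptography to make inference intractable. We show that intractable inference is the only obstacle in this setting. Given a polynomial-time posterior sampler, we construct for every $\epsilon>0$ a polynomial-time curator with error $\alpha$ and failure probability $\beta$ that uses $O(\alpha^{-2}(dq/\alpha\beta)^\epsilon)$ records. It works for every circuit-described prior and against unbounded analysts. Conversely, an efficient curator that beats the square-root bound for all such priors, even by a constant factor, yields such a sampler. Both possibilities are therefore equivalent to $\mathsf{NP}=\mathsf{RP}$. It follows that any efficient balanced attack on all efficient curators, whatever its structure, implies $\mathsf{NP}\ne\mathsf{RP}$.

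## 1. Introduction

A dataset is usually analysed many times, and each analysis depends on the results of earlier ones. Adaptive data analysis places a curator between the data and the analyst, and asks how many records the curator needs to keep all answers close to their population values. At constant accuracy, the answer is $\sqrt{\min(d,q)}$ up to logarithmic factors (Steinke and Ullman, 2015; Bassily et al., 2016). Queries fixed in advance need only $O(\log q)$ records.

The lower bound uses an analyst who already knows the population. Elder (2016a) removed this advantage by giving both parties the same prior. Nissim, Stemmer and Tsfadia (2023) studied the computational version of this model, with what they call *balanced* adversaries. Under public-key assumptions, they defeat every efficient curator holding $n$ records with $O(n^2)$ queries. They leave open whether an efficient curator can do better when such hardness is absent.

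Even if inference is easy, it is unclear how to use it. Elder showed that every curator who answers with a function of the posterior mean can be defeated with $O(n^4\log n)$ queries. We know of no published guarantee that improves the square-root rate for all priors, under any computational assumption.

*Summary of setting.* The interaction is as follows.

1. A prior $\Pi$ over distributions on $\{0,1\}^d$ is announced, together with the curator's algorithm.
2. A population $P\sim\Pi$ is drawn and kept hidden.
3. The curator receives $n$ independent records from $P$.
4. In each round $t=1,\dots,q$, the analyst chooses $f_t:\{0,1\}^d\to[0,1]$ and the curator estimates $P(f_t)=\mathbb E_{x\sim P}f_t(x)$.

Our curator is a *cascade* of Bayesian estimators. Each level sees more data than the one before it, and each proposes its own posterior mean. A level receives a value from the next one only when the two disagree substantially. We prove that the number of these corrections falls by a factor of nearly $n$ from one level to the next. A constant number of levels therefore handles any polynomial number of queries. Each level has to model only the deeper levels, so the cascade needs only a constant depth of nested inference.

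Our contributions are the following.

- We give an explicit curator for all priors. At depth $h$ and constant accuracy, it answers $n^{h-o(1)}$ queries on records of any polynomial length. With exact inference it is deterministic.
- We show that it runs in polynomial time whenever posterior sampling does.
- We prove the converse. This determines exactly when efficient curators can beat the square-root bound for all circuit-described priors.
- We deduce that, if $\mathsf{NP}=\mathsf{RP}$, a single efficient curator achieves error $n^{-1/2+\epsilon}$ against all balanced adversaries with a given polynomial running time.

*Paper organisation.* Section 2 gives the definitions and the main statement. Section 3 establishes a robustness property of posteriors. Section 4 presents the cascade, its guarantees and the converse. Section 5 treats balanced adversaries, and Section 6 discusses related work. The longer proofs are in Appendices A and B.

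## 2. Problem Setting

### 2.1 Definitions and Notation

Priors have finite support, and no sample bound depends on the size of that support. Entropy $H$ and mutual information $I$ are measured in nats. We take $\alpha,\beta\in(0,1/2]$.

We write $S_k$ for $k$ *fresh* records: given $P$, they are i.i.d. from $P$ and independent of all other variables. We write $X=S_1$. A *channel* is a finite-valued randomised function of $P$. A *statistic of $n$ records* is a finite-valued randomised function of $n$ i.i.d. records, so every statistic is a channel. The posterior of $P$ given $T$ is denoted by $\Pi_T$.

**Definition 1 (Accuracy).** A curator is $(\alpha,\beta)$-accurate for $\Pi$ and $q$ queries if, against every analyst, with probability at least $1-\beta$ it answers every $f_t$ to within $\alpha$ of $P(f_t)$. The probability is over $P$, the records and all coins.

The analyst is computationally unbounded. By fixing its coins, we may assume that it is deterministic.

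**Definition 2 (Circuit priors).** A circuit prior is a pair of circuits $(C,G)$ with $C$ satisfiable. A parameter $\omega$ is drawn uniformly from the satisfying assignments of $C$, and $P_\omega$ is the law of $G(\omega,r)$ for a uniform string $r$.

In computational statements, queries are circuits with outputs written in binary. A known number $s\ge d$ bounds the sizes of $C$, $G$ and the queries. A curator is *efficient* if, given $(C,G)$, it runs in randomised time polynomial in $s,q,1/\alpha,1/\beta$.

The following variant of an example of Elder (2016a) shows the difficulty.

**Example 1 (Polynomials).** Let $P$ be uniform on the graph of a uniformly random polynomial $w$ of degree at most $n$ over a large field of characteristic two. Then $n$ records with distinct nonzero abscissae leave $w(0)$ uniform. An analyst who learns these records can submit the query that interpolates through them and its argument, and returns the first bit of the value at zero. Its population mean is close to $0$ or close to $1$, and even exact inference cannot tell which.

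### 2.2 Our Main Assumption

Conditioning a circuit prior on an efficiently checkable observation adds a constraint to a circuit. We therefore formalise tractable inference as follows.

**Assumption 1 (Posterior sampling).** There is a randomised algorithm that, given a satisfiable circuit $D$ and $\eta>0$, runs in time polynomial in $|D|$ and $1/\eta$, and whose output is within total variation $\eta$ of a uniform satisfying assignment.

Such sampling is possible in polynomial time with an $\mathsf{NP}$ oracle (Jerrum, Valiant and Vazirani, 1986). Conversely, a sampler finds satisfying assignments. Hence Assumption 1 is equivalent to $\mathsf{NP}=\mathsf{RP}$. We use it only for running times.

### 2.3 Summary of Results

We use the following weak form of the information-theoretic lower bound.

**Fact 1 (Steinke and Ullman, 2015).** There are integers $C_0,n_0$ with the following property. Let $n\ge n_0$ and $d=q=C_0n^2$. For every randomised curator with $n$ records, there are a population on $\{0,1\}^d$ and an analyst making $q$ queries such that, with probability more than $1/10$, some answer has error more than $1/10$.

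**Theorem 1.** The following are equivalent.

1. Assumption 1 holds.
2. For every $\epsilon>0$, some efficient curator is $(\alpha,\beta)$-accurate for every circuit prior using
$$n=O_\epsilon\!\left(\frac1{\alpha^2}\Big(\frac{dq}{\alpha\beta}\Big)^{\epsilon}\right)$$
records.
3. For some single triple $(n,d,q)$ as in Fact 1, some efficient curator with $n$ records is $(1/20,1/20)$-accurate for every circuit prior.

Most of the work lies in showing that (1) implies (2).

## 3. Robustness of the Posterior Predictive

We measure how far a short message about the population can move our prediction of new records. For $k\ge1$ and $\lambda>0$, define
$$F_{k,\lambda}(\Pi)=\sup_U\big\{I(U;S_k)-\lambda I(U;P)\big\},$$
where the supremum is over all channels. Clearly $0\le F_{k,\lambda}\le kd$.

Conditioning on a whole sample need not make this quantity small. In Example 1, once the records are known, nearly all the information in $w(0)$ is also information about the next record. However, a suitable statistic of the sample always does make it small.

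**Theorem 2.** There is an absolute constant $C_1$ with the following property. Let $\lambda,\phi\in(0,1/2]$ and $L_0=\ln(2d/\lambda\phi)$. For every prior $\Pi$ and every
$$n\ge\lambda^{-1}\exp\big(C_1\sqrt{L_0\ln L_0}\big),$$
there is a statistic $T$ of $n$ records with $\mathbb E\,F_{1,\lambda}(\Pi_T)\le\phi$.

Thus every finite-valued variable $V$ for which $X$ is fresh satisfies
$$I(V;X\mid T)\le\lambda H(V\mid T)+\phi. \tag{1}$$
This holds even if $V$ depends on the population and on the records from which $T$ was computed. The statistic $T$ is used only in the analysis, and our curator never computes it.

The first step compares arbitrary channels with statistics of a small sample. Its proof uses collections of posterior draws of sizes up to $1,2,4,\dots,2^{R-1}$. Since $R$ can be logarithmic in $d$, the dimension has little effect.

**Lemma 3.** Let $m,R\ge2$ and $\kappa\ge1$ be integers, and let $\psi\ge0$. Suppose every statistic $W$ of $m\kappa$ records satisfies
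$$I(W;S_\kappa)\le\psi+\frac{I(W;P)}{4m^2}.$$
Then every channel $U$ satisfies
$$I(U;S_\kappa)\le\frac{2R}{m}I(U;S_{m\kappa})+2\psi+2^{1-R}\kappa d .$$

The second step conditions greedily on statistics that violate this hypothesis.

**Lemma 4.** Let $R\ge2$, $m\ge4R$ and $k,\nu,M\ge1$ be integers, and put $K=km^{\nu-1}$. Suppose $\lambda\ge(2R/m)^\nu$ and $0<\lambda'\le1/(4m^2)$. For every prior $\Pi$, some statistic $T$ of $MmK$ records satisfies
$$\mathbb E\,F_{k,\lambda}(\Pi_T)\le\frac8M F_{K,\lambda'}(\Pi)+2^{2-R}Kd .$$

Theorem 2 follows by iterating Lemma 4. The contraction factors multiply, while the sample sizes add.

## 4. Accuracy and Efficiency

### 4.1 Cascade Mechanism

Fix a depth $h\ge1$. Let $\gamma$ be the largest power of $1/2$ with $4^h\gamma\le\alpha$, and let $\Gamma=\{0,\gamma,2\gamma,\dots,1\}$. Put
$$\tau_l=4^{h+1-l}\gamma,\qquad \zeta=\frac{\beta\gamma^2}{65q},\qquad N=\Big(\frac q\beta\Big)^{1/h},\qquad \Lambda=\ln\frac4{\gamma\zeta},\qquad \lambda=\frac{\gamma^2}{8\Lambda N}.$$
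Split the sample into batches $Z_1,\dots,Z_{h+1}$. Each of the first $h$ has the size required by Theorem 2 for this $\lambda$ and $\phi=\zeta$. The last is a holdout of size $\lceil2\gamma^{-2}\ln(2q/\zeta)\rceil$.

> **Algorithm 1: the cascade, on query $f_t$**
>
> 1. Let $a_{h+1,t}$ be the mean of $f_t$ on $Z_{h+1}$, rounded to $\Gamma$.
> 2. For $l=h,h-1,\dots,1$:
>    - Level $l$ computes a guess $g_{l,t}\in\Gamma$ from its view.
>    - If $|g_{l,t}-a_{l+1,t}|\le3\tau_{l+1}$, set $a_{l,t}=g_{l,t}$.
>    - Otherwise level $l$ is *corrected*. If $l=h$, abort. If $l<h$, set $a_{l,t}=a_{l+1,t}$.
> 3. Return $a_{1,t}$.

An abort ends the interaction and counts as a failure. The *view* of level $l$ in round $t$ is
$$v=(Z_{\le l},\,f_{\le t},\,g_{l,<t},\,a_{l,<t}).$$

We define the guesses by downward induction on $l$. Given a view $v$, consider the following *replay*.

- Draw a new population from $\Pi$, and draw all the batches from it.
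- Run levels $h+1,\dots,l+1$ with new coins on the fixed queries $f_1,\dots,f_{t-1}$.
- Perform the comparisons of level $l$ using the guesses recorded in $v$.

Call $v$ *feasible* if the replay has positive probability of reproducing $Z_{\le l}$ and $a_{l,<t}$ without aborting. Let $\mu_l(v)$ be the mean of $P(f_t)$ in the replay, conditional on that event.

A *guess rule* maps every view to a point of $\Gamma$, using a fixed number of new fair coins. It is *valid* if, for every feasible $v$, its output is within $\gamma$ of $\mu_l(v)$ with probability at least $1-\zeta$. Rounding $\mu_l(v)$ gives a valid deterministic rule.

The replay simulates neither the analyst nor the level's own guess rule, which is essential for efficiency. It nevertheless gives the correct posterior.

**Lemma 5.** Condition on $Z_{\le l}$, on all coins of levels $1,\dots,l$, and on outputs $a_{l,<t}$ produced without an abort. The resulting view $v$ is feasible, and the conditional mean of $P(f_t)$ is $\mu_l(v)$.

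*Proof.* The conditioned values determine $f_{\le t}$ and $g_{l,\le t}$. The remaining randomness consists of $P$, the batches $Z_{>l}$ and the coins of deeper levels. By induction on the rounds, a value of this randomness produces $a_{l,<t}$ in the interaction exactly when it does so in the replay. The coins of levels $1,\dots,l$ are independent of the population, the batches and the deeper coins. Hence the two conditional laws agree. ∎

### 4.2 Accuracy of the Cascade

Let $\mathcal B$ be the event that $|a_{h+1,t}-P(f_t)|>\gamma$ for some query that is asked, including the query in an aborting round.

**Lemma 6.** We have $\mathbb P(\mathcal B)\le\zeta$. Outside $\mathcal B$, every output produced satisfies $|a_{l,t}-P(f_t)|\le\tau_l$. Also outside $\mathcal B$, whenever level $l$ is corrected,
$$\operatorname{sign}(a_{l+1,t}-g_{l,t})\,\big(P(f_t)-g_{l,t}\big)\ge2\gamma. \tag{2}$$

*Proof.* Consider the run in which level $h$ always outputs its guess and never aborts. Given $P$, its $q$ queries are independent of the holdout. The real queries form a prefix of these. By Hoeffding's inequality and a union bound, all their holdout means are within $\gamma/2$ of the truth, except with probability $\zeta$. Rounding adds at most $\gamma/2$.

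The error bounds follow by downward induction, since $\tau_{h+1}=\gamma$ and $\tau_l=3\tau_{l+1}+\tau_{l+1}$. At a correction, the left side of (2) exceeds $3\tau_{l+1}-\tau_{l+1}\ge2\gamma$. ∎

Let $b_l$ be the expected number of corrections at level $l$, and put $b_0=q$.

**Lemma 7.** With valid guess rules, $b_l\le b_{l-1}/(2N)+\beta/5$ for $1\le l\le h$.

The idea is that, given the earlier batches and coins, the queries are determined by the corrections at level $l-1$. They therefore have a short description, and by (1) an observer who holds a robust statistic of $Z_l$ learns little from them about a fresh record.

Level $l$ holds all of $Z_l$, so its surprises need not surprise that observer. To bridge this gap, the proof also shows the observer *decoy* corrections, drawn from the level's own forecast. Real and decoy corrections are equally frequent, but lead to different conditional means. At least one kind must therefore be informative.

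**Theorem 8.** Let $L=h+\ln(2dq/\alpha\beta)$. For every prior and all valid guess rules, Algorithm 1 is $(\alpha,\beta)$-accurate. For an absolute constant $C_2$, it uses
$$n\le\frac{16^h}{\alpha^2}\Big(\frac q\beta\Big)^{1/h}\exp\big(C_2\sqrt{L\ln L}\big)$$
records.

*Proof.* Since $N\ge1$, Lemma 7 gives
$$b_h\le \frac{q}{(2N)^h}+\frac{2\beta}5\le\frac{9\beta}{10}.$$
The probability of an abort is $b_h$. If neither an abort nor $\mathcal B$ occurs, all answers have error at most $\tau_1\le\alpha$. The failure probability is thus at most $9\beta/10+\zeta\le\beta$.

For the sample size, $1/\lambda\le32\cdot16^h\Lambda N/\alpha^2$. The quantities $h$, $\Lambda$, $\ln(2q/\zeta)$ and $\ln(2d/\lambda\zeta)$ are all $O(L)$. Summing the batch sizes gives the bound. ∎

### 4.3 Trading off Samples and Computation

Greater depth reduces the dependence on $q$, at the cost of more deeply nested inference.

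**Theorem 9.** Under Assumption 1, for every fixed $h$, Algorithm 1 has an efficient implementation with valid guess rules for all circuit priors.

*Proof.* We use downward induction. The number of records is polynomial, and the holdout level is efficient. Suppose the levels deeper than $l$ have been implemented with fixed polynomial bounds on time and coins.

Given a view, build a circuit whose inputs are $\omega$, the seeds of all the records, and the coins of those deeper levels. It accepts if $C(\omega)=1$ and the replay reproduces $Z_{\le l}$ and $a_{l,<t}$ without aborting. This circuit has polynomial size. For a feasible view, the $\omega$-coordinate of a uniform satisfying assignment has exactly the conditional law defining $\mu_l(v)$.

Call the sampler independently $j=\lceil2\gamma^{-2}\ln(4/\zeta)\rceil$ times, with $\eta=\zeta/(2j)$. For each resulting $\omega$, evaluate $f_t$ on a new draw from $P_\omega$. Round the average to $\Gamma$. By Hoeffding's inequality, the error exceeds $\gamma$ with probability at most $\zeta/2+j\eta=\zeta$. Clocking the sampler makes the rule return a grid point on infeasible views too.

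Each level's replay uses the deeper rules as actually implemented, so their approximation errors need no further treatment. Each level increases the running time polynomially, and there are only $h$ levels. ∎

Taking $h=\lceil2/\epsilon\rceil$ proves that (1) implies (2) in Theorem 1.

### 4.4 Lower Bounds

Statement (2) of Theorem 1 implies statement (3): take $\epsilon<1/4$ and a sufficiently large triple from Fact 1. The next result closes the cycle.

**Theorem 10.** Statement (3) of Theorem 1 implies $\mathsf{NP}=\mathsf{RP}$.

By Fact 1, the curator must fail on some population. That population cannot be one on which its prior is concentrated. Simulating the curator therefore rules out a candidate population, and this suffices to prune a search for a satisfying assignment. Appendix B gives the details.

## 5. Consequences for Balanced Adversaries

A balanced adversary in the sense of Nissim et al. (2023) consists of a sampler and an analyst who do not communicate. The sampler is a randomised algorithm that chooses a population and supplies i.i.d. records from it.

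Call the adversary *$c$-bounded* if choosing the population and generating one record each take time at most $n^c$, and the analyst asks at most $n^c$ queries of circuit size at most $n^c$. The analyst's running time is unrestricted.

**Corollary 11.** Suppose $\mathsf{NP}=\mathsf{RP}$. For every integer $c\ge1$ and every $\epsilon\in(0,1/2)$, there is a single polynomial-time curator with the following property. Against every $c$-bounded balanced adversary, for all sufficiently large $n$, all its answers have error at most $n^{-1/2+\epsilon}$ with probability at least $1-1/n$.

*Proof.* Enumerate the samplers, clock them at $n^c$ steps, and encode their records with a common length. Choosing one of the first $n$ samplers uniformly and running it defines a circuit prior of polynomial size.

Apply Theorems 8 and 9 with $\alpha=n^{-1/2+\epsilon}$, $\beta=n^{-2}$ and $h=\lceil(c+2)/\epsilon\rceil$. The required sample size is at most $n^{1-\epsilon+o(1)}\le n$. Any fixed sampler eventually has weight at least $1/n$ in the prior. The failure probability under that sampler is then at most $n\beta=1/n$. ∎

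Consequently, a polynomial-time balanced adversary that defeats all polynomial-time curators would prove $\mathsf{NP}\neq\mathsf{RP}$. This holds for any polynomial number of queries and any polynomial record length. In contrast, Fact 1 needs no hardness assumption.

## 6. Discussion

When the analyst knows only the prior, efficient curators face a dichotomy. If posterior sampling is tractable, adaptivity costs an arbitrarily small power of $dq/\alpha\beta$. Otherwise, the square-root lower bound holds for every efficient curator on some circuit prior. Assumption 1 is widely believed to be false, so the result identifies the source of hardness and does not provide a practical general-purpose algorithm. The statistical guarantee of Theorem 8 is unconditional.

### 6.1 Related Work

#### 6.1.1 Adaptive Data Analysis

The problem was introduced by Dwork et al. (2015a) and Hardt and Ullman (2014). The upper bounds of Bassily et al. (2016) use differential privacy. Lyu and Talwar (2024) and Gribelyuk et al. (2026) study the dependence on accuracy. Cohen et al. (2026) show that, without a shared prior, deterministic curators fail after $\tilde O(n)$ queries. Theorem 8 shows that this limitation disappears under a shared prior when records have polynomial length.

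The closest works are Elder (2016a) and Nissim et al. (2023). The latter also prove that balanced attacks of a particular form imply key agreement. In particular, their analyst must know, at least approximately, the true answer to its last query. Corollary 11 has a weaker complexity-theoretic conclusion, but it applies to every attack and supplies the opposing curator. Positive results in special cases include Dirichlet priors (Elder, 2016b) and populations that are dense with respect to a known distribution (Huh, 2026).

#### 6.1.2 Techniques

Checking guesses against held-out data, and paying only for corrections, is a standard device (Dwork et al., 2015b; Blum and Hardt, 2015; Rogers et al., 2020). Nested simulation of agents who exchange posterior means appears in Aaronson (2005).

The functional $F$ is the information bottleneck objective (Tishby et al., 1999). Our telescoping arguments are related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Conditionally independent copies were used to derive information inequalities by Zhang and Yeung (1998). Dimitrakakis et al. (2013) use finitely many posterior draws in place of a posterior, with a privacy loss linear in the number of draws. Lemma 3 uses the mutual-information form of this accounting.

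The pruning argument for Theorem 10 follows work on membership-comparable sets (Ogihara, 1995; Beigel, Kummer and Stephan, 1995).

### 6.2 Future Directions

The priors in Theorem 10 are specified by constraints and need not be efficiently samplable. For efficient samplers, we prove that $\mathsf{NP}\ne\mathsf{RP}$ is necessary for an attack, but we do not prove that one-way functions are. The obstacle is that each level's inference problem depends on its own earlier guesses, so an average-case inverter does not directly apply. It would also be useful to replace nested inference by a single layer of posterior sampling.

## Appendix A. Proofs of Main Results

**Proof of Lemma 3.** Fix a channel $U$. Let $Y_1,\dots,Y_m$ be disjoint blocks of $\kappa$ fresh records, and put $B=I(U;Y_1,\dots,Y_m)$.

*Construction.* We build statistics $W_r^t$ of $Y_1,\dots,Y_t$, for $0\le r\le R$, such that $W_r^t$ is a function of $W_{r+1}^t$. They are all constant at $t=0$.

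At step $t$, for each $r<R$, make $2^r$ independent draws from the conditional law of $U$ given $(W_{r+1}^{t-1},Y_t)$. This uses the joint law of these variables and new randomness, but not the realised value of $U$. Keep the first $i$ draws, where $0\le i<2^r$ is a deterministic number, depending on $r$ and $t$, that we choose below. Call the retained list $A_r^t$, and set
$$W_r^t=(W_r^{t-1},A_0^t,\dots,A_r^t)\quad(r<R),$$
$$W_R^t=(W_R^{t-1},A_0^t,\dots,A_{R-1}^t,Y_t).$$
The list $A_0^t$ is empty, so $W_0^t$ is always constant.

*One step.* Write $e_r^t=I(U;Y_t\mid W_r^{t-1})$. Fix $r<R$ and $t$. Abbreviate $W=W_r^{t-1}$, $W^+=W_{r+1}^{t-1}$, $Y=Y_t$ and $j=2^r$, and denote the draws by $D_1,\dots,D_j$. Given $(W^+,Y)$, the variables $U,D_1,\dots,D_j$ are i.i.d. Therefore
$$I(D_{\le j};Y\mid W^+)\le jH(U\mid W^+)-jH(U\mid W^+,Y)=j\,e_{r+1}^t .$$
Since $W$ is a function of $W^+$, we may exchange $U$ with $D_{i+1}$ in each term below. The chain rule then gives
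$$\sum_{i=0}^{j-1}I(U;Y\mid W,D_{\le i})=I(D_{\le j};Y\mid W)\le I(W^+;Y)+j\,e_{r+1}^t .$$
Choose $i$ to minimise the summand. Using $I(U;Y\mid W)\le I(U;A_r^t\mid W)+I(U;Y\mid W,A_r^t)$, we obtain
$$e_r^t\le e_{r+1}^t+2^{-r}I(W_{r+1}^{t-1};Y_t)+I(U;A_r^t\mid W_r^{t-1}). \tag{3}$$

*Summing the steps.* The last term of (3) vanishes for $r=0$. For $1\le r<R$, it is at most $I(U;W_r^t)-I(U;W_r^{t-1})$. Likewise, $e_R^t\le I(U;W_R^t)-I(U;W_R^{t-1})$. By data processing, each of these $R$ sequences has sum over $t$ at most $B$. Since $e_0^t=I(U;S_\kappa)$, summing (3) gives
$$I(U;S_\kappa)\le\frac{RB}m+\frac1m\sum_{t=1}^m\sum_{r=0}^{R-1}2^{-r}I(W_{r+1}^{t-1};Y_t). \tag{4}$$

*Information in the retained draws.* For $r\le R-2$, the statistic $W_{r+1}^{t-1}$ consists of at most $m2^{r+2}$ draws. List them as $w_1,w_2,\dots$ in order of generation, and let $Q_i$ be the pair on which $w_i$ was conditioned. Given $Q_i$, the draw $w_i$ is independent of $(P,w_{<i})$. Hence
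$$I(w_i;P\mid w_{<i})\le H(w_i)-H(w_i\mid Q_i)=I(U;Q_i)\le B.$$
It follows that $I(W_{r+1}^{t-1};P)\le m2^{r+2}B$. The block $Y_t$ is fresh for this statistic, so the hypothesis gives
$$2^{-r}I(W_{r+1}^{t-1};Y_t)\le2^{-r}\psi+B/m.$$
For $r=R-1$, use $I(W_R^{t-1};Y_t)\le H(Y_t)\le\kappa d$. Substituting these bounds into (4) proves the lemma. ∎

**Proof of Lemma 4.** For a prior $\Pi'$, let $\Psi(\Pi')\ge0$ be the supremum of
$$I(W;S_K)-\lambda' I(W;P)$$
over statistics $W$ of $mK$ records. For each $\kappa\le K$, the hypothesis of Lemma 3 holds under $\Pi'$ with $\psi=\Psi(\Pi')$. Apply that lemma with $\kappa=k,km,\dots,km^{\nu-1}$. Since $2R/m\le1/2$ and $I(U;S_{km^\nu})\le I(U;P)$, we obtain
$$F_{k,\lambda}(\Pi')\le4\Psi(\Pi')+2^{2-R}Kd. \tag{5}$$

Let $T_0$ be constant. Given $T_{i-1}$, choose a statistic $W_i$ of $mK$ unused records that attains at least half of $\Psi(\Pi_{T_{i-1}})$, and set $T_i=(T_{i-1},W_i)$. By the chain rule,
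$$\frac12\sum_{i=0}^{M-1}\mathbb E\,\Psi(\Pi_{T_i})\le I(T_M;S_K)-\lambda'I(T_M;P)\le F_{K,\lambda'}(\Pi).$$
Some $i<M$ therefore has $\mathbb E\,\Psi(\Pi_{T_i})\le2F_{K,\lambda'}(\Pi)/M$. Take $T=T_i$ and apply (5). ∎

**Proof of Theorem 2.** For an integer $R\ge2$, put $\rho=2R$ and $p=\lceil\sqrt{R/\log_2\rho}\,\rceil$. Then $\rho^{p^2}\ge2^R$. There is an absolute constant $R_0$ such that $p\ge2$ and $9\rho^{13p}\le2^{R/2}$ for all $R\ge R_0$. Take the least $R\ge R_0$ with $2^{R/2}\ge d/(\lambda\phi)$. Thus $R=O(L_0)$.

Let $\nu_1$ be the least positive integer with $\rho^{-p\nu_1}\le\lambda$, so that $\nu_1\le p$. Set $k_0=1$ and $\lambda_0=\lambda$. For $1\le j\le p$, set $k_j=k_{j-1}m_j^{\nu_j-1}$, with the following parameters.

| Stage $j$ | $m_j$ | $\nu_j$ | $\lambda_j$ |
|---|---|---|---|
| $1$ | $\rho^{p+1}$ | $\nu_1$ | $\rho^{-(2p+3)}$ |
| $2$ | $\rho^2$ | $2p+3$ | $\rho^{-5}$ |
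| $3,\dots,p$ | $\rho^2$ | $5$ | $\rho^{-5}$ |

Each stage satisfies $m_j\ge4R$, $(2R/m_j)^{\nu_j}\le\lambda_{j-1}$ and $\lambda_j\le1/(4m_j^2)$. The minimality of $\nu_1$ gives $k_1\le\rho^p/\lambda$. Hence
$$k_p=k_1\rho^{4p+4+8(p-2)}\le\rho^{13p}/\lambda .$$

Apply Lemma 4 with $M=8\rho^p$ in the order $j=p,p-1,\dots,1$. Each stage uses new records, and takes as its prior the posterior given the statistics already computed. Let $\Phi_j$ be the expected value of $F_{k_j,\lambda_j}$ at that posterior just before stage $j$. Define $\Phi_0$ in the same way after the last stage. Then
$$\Phi_p\le k_pd,\qquad \Phi_{j-1}\le\rho^{-p}\Phi_j+4\cdot2^{-R}k_pd .$$
Consequently,
$$\Phi_0\le\big(\rho^{-p^2}+8\cdot2^{-R}\big)k_pd\le9\cdot2^{-R}\rho^{13p}d/\lambda\le\phi .$$
Let $T$ collect the statistics of all the stages. The number of records used is at most
$$8p\rho^{15p+1}/\lambda=\lambda^{-1}\exp\big(O(\sqrt{R\ln R})\big).\qquad∎$$

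**Proof of Lemma 7.** Fix $l$. Let $\xi$ consist of $Z_{<l}$ and all coins of levels $1,\dots,l-1$. Conditional on $\xi$, the population has law $\Pi_\xi$ and $Z_l$ is an i.i.d. sample from it. Let $T$ be the statistic of $Z_l$ supplied by Theorem 2 for $\P_\xi:=\Pi_\xi$ and $\phi=\zeta$, computed with independent randomness.

*Three streams.* We define $V_t=(u_t,\sigma_t,\sigma'_t)$ recursively for $1\le t\le q$. Let $\mathcal G_t$ be the information in $(\xi,T,V_{<t})$. Let $\mathcal F_t$ additionally contain $Z_l$, all coins of level $l$, its outputs before round $t$, and whether the run has already aborted. Each symbol is blank unless specified below, and all symbols are blank after an aborting round.

- If $l=1$, then $u_t$ is the answer returned in round $t$, if there is one. If $l>1$, then $u_t=a_{l-1,t}$ when level $l-1$ is corrected.
- If level $l$ is corrected and its guess was within $\gamma$ of $\mu_l(v)$, then $\sigma_t=(\operatorname{sign}(a_{l+1,t}-g_{l,t}),\,g_{l,t})$.
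- The decoy $\sigma'_t$ is drawn, with new randomness, from the conditional law of $\sigma_t$ given $\mathcal F_t$.

Let $c$ be the expected number of nonblank $\sigma_t$. It is also the expected number of nonblank decoys. Validity of the guess rule gives $b_l\le c+q\zeta$.

We need two observations. First, $(\xi,u_{<t})$ determines the past behaviour of levels $1,\dots,l-1$ and of the analyst. So $f_t$ is $\mathcal G_t$-measurable. After an abort, we define $f_t$ by the same function of $(\xi,u_{<t})$.

Second, on runs that reach round $t$,
$$\mathbb E[P(f_t)\mid\mathcal F_t]=\mu_l(v). \tag{6}$$
This follows from Lemma 5. On these runs, everything else in $\mathcal F_t$ is generated from the variables conditioned on there and from independent randomness.

*The streams are informative.* Condition on a value of $\mathcal G_t$. A nonblank symbol $z=(y,g)$ has the same probability $\pi_z$ for $\sigma_t$ and for $\sigma'_t$. When $\pi_z>0$, put
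$$m_z=\mathbb E[f_t(X)\mid\sigma_t=z],\qquad m'_z=\mathbb E[f_t(X)\mid\sigma'_t=z],\qquad \eta_z=\mathbb P(\mathcal B\mid\sigma_t=z).$$
By (2), $y(m_z-g)\ge2\gamma-2\eta_z$. The decoy is independent of $P$ given $\mathcal F_t$, and it can equal $z$ only when $|g-\mu_l(v)|\le\gamma$. Thus (6) gives $|m'_z-g|\le\gamma$. Applying $x^2\ge2\gamma x-\gamma^2$ to $x=y(m_z-m'_z)$ yields
$$(m_z-m'_z)^2\ge\gamma^2-4\gamma\eta_z. \tag{7}$$

Let $\bar m=\mathbb E f_t(X)$, still under the same conditioning. Pinsker's inequality gives
$$I(\sigma_t;X)\ge2\sum_z\pi_z(m_z-\bar m)^2,\qquad I(\sigma'_t;X)\ge2\sum_z\pi_z(m'_z-\bar m)^2 .$$
Since $I(V_t;X)$ is at least the average of these two quantities,
$$I(V_t;X)\ge\frac12\sum_z\pi_z(m_z-m'_z)^2 .$$
Now use (7), average over $\mathcal G_t$, and sum over $t$. The chain rule and $\mathbb P(\mathcal B)\le\zeta$ give
$$I(V_{\le q};X\mid\xi,T)\ge\frac{\gamma^2c}2-2\gamma q\zeta. \tag{8}$$

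*The streams are short.* Each symbol has at most $4/\gamma$ nonblank values. If it is nonblank with probability $\pi$, its entropy is at most
$$\pi\ln\frac{4e}{\gamma\pi}\le\pi\Lambda+\zeta,$$
because $\pi\ln(e\zeta/\pi)\le\zeta$. Therefore
$$H(V_{\le q}\mid\xi,T)\le\Lambda(b_{l-1}+2c)+3q\zeta. \tag{9}$$

*Conclusion.* Apply (1) conditionally on $\xi$, and substitute (8) and (9). Since $\lambda\Lambda=\gamma^2/(8N)$, we obtain
$$\frac{\gamma^2c}2\le\frac{\gamma^2}{8N}(b_{l-1}+2c)+(2\gamma+3\lambda)q\zeta+\zeta\le\frac{\gamma^2b_{l-1}}{8N}+\frac{\gamma^2c}4+3q\zeta .$$
Hence $c\le b_{l-1}/(2N)+12q\zeta/\gamma^2$, and
$$b_l\le\frac{b_{l-1}}{2N}+\frac{13q\zeta}{\gamma^2}=\frac{b_{l-1}}{2N}+\frac\beta5.\qquad∎$$

## Appendix B. Proof of the Lower Bound

**Proof of Theorem 10.** The numbers $n,d,q$ are now constants. Clock the curator so that it returns answers in $[0,1]$ in polynomial time on every pair $(C,G)$, even when $C$ is unsatisfiable.

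Fix distributions $P_1,\dots,P_J$ with dyadic probabilities such that every distribution on $\{0,1\}^d$ is within total variation $1/(100n)$ of one of them. Call an analyst *discrete* if it is deterministic, reads answers only after rounding them to multiples of $1/128$, and asks queries whose values are such multiples. Queries are submitted as canonical truth-table circuits. Both $J$ and the number of discrete analysts are constants.

*Excluding a population.* Give the curator a pair $(C,G)$, but draw its records from $P_j$. Let $e(j)$ be the largest probability, over discrete analysts, that some answer has error more than $1/20$ with respect to $P_j$.

We claim that $\max_je(j)\ge0.09$. Modify the curator so that it rounds incoming queries and outgoing answers to multiples of $1/128$, and apply Fact 1. After we fix its coins, the resulting analyst interacts with the original curator as a discrete analyst. Replace the population by a nearest $P_j$. This changes the law of the sample by at most $0.01$ in total variation, and each query mean by at most $0.01$. So with probability at least $0.09$, the original curator has an error exceeding
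$$0.1-1/128-0.01>0.05,$$
which proves the claim.

If $(C,G)$ describes the point mass at $P_{j^*}$, then accuracy gives $e(j^*)\le0.05$. By repeated simulation, we can estimate every $e(j)$ to within $0.01$ in polynomial time, with exponentially small failure probability. The index $\hat\jmath$ with the largest estimate has $e(\hat\jmath)\ge0.07$. Hence $\hat\jmath\ne j^*$.

*Searching for an assignment.* Given a Boolean formula, we maintain a list of prefixes of assignments, starting from the empty prefix. For each variable in turn, extend every prefix by both $0$ and $1$. Then, while the list has at least $J$ members, do the following.

1. Select $J$ members and number them $1,\dots,J$.
2. Let $C$ accept $(j,w)$ when $w$ satisfies the formula and extends the $j$th selected prefix.
3. Let $G$ sample from $P_j$ on parameter $(j,w)$.
4. Compute $\hat\jmath$ as above, and delete that prefix.

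Suppose all the estimates are accurate. If exactly one selected prefix extends to a satisfying assignment, then the prior is a point mass and that prefix is not deleted. If none or at least two do, the deletion cannot remove the last extendable prefix of the list. Thus, for a satisfiable formula, the final list contains a satisfying assignment.

There are at most $J$ deletions per variable, so all the estimates are accurate with high probability. We accept only after verifying an assignment. This places satisfiability in $\mathsf{RP}$. ∎
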